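# A Finite-Sample Wilks Inequality for Local Averages, and the Exact Threshold for Akaike's Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Y_1,\dots,Y_n$ be independent binary, Poisson or unit-variance normal responses with arbitrary means. A locally constant likelihood fit has the form $PY$. We assume that the weights $P$ are fixed and non-negative, that each row sums to one, and that no weight exceeds the diagonal weight in its row.

We prove that the decrease in deviance from the true means to the fit has moment generating function at most that of a chi-squared variable on $2\,\mathrm{trace}(P)$ degrees of freedom, at all positive arguments. No condition is placed on the sample size, the covariate space or the expected counts. The factor 2 cannot be reduced.

We then choose among such fits by minimizing deviance $+\,c\cdot\mathrm{trace}(P)$. A constant-factor oracle inequality, uniform over means and weights, holds for normal data exactly when $c\ge2$. For binary and Poisson data, with Hellinger loss and Kullback–Leibler bias, it holds exactly when $c>2$. Akaike's value $c=2$ does suffice for equally weighted symmetric windows of comparable size.

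Finally, we treat running lines with arbitrary distinct covariate values. We obtain an oracle inequality in the normal case, and a deviance bound with an extra logarithmic factor in the logistic case.

## Chapter 1. Introduction

Suppose that we record whether each of $n$ patients survives, and estimate each patient's chance by the proportion of survivors among the $k$ most similar patients, that patient included. These estimates may fit the data better than the true probabilities do, since every response helps to predict itself. To test a model against the smooth, or to choose $k$, we need to know how large this spurious gain can be.

Tibshirani (1984), in introducing local likelihood, singled out two questions: how many parameters such a smooth uses, and whether Akaike's criterion (AIC) can be trusted to choose its span. He proposed the trace of the smoother matrix as the number of parameters, on the strength of approximations and simulations. He left the distribution of the decrease in deviance open, and his simulations showed that the natural chi-squared reference is too liberal.

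The answers available since then are asymptotic, or assume a regular design, or concern least squares. Local likelihood is often used where such conditions fail. Windows may contain no events at all, and in high dimension a few "hub" points may belong to almost every window.

In this paper we answer both questions without such conditions, for locally constant fits to binary, Poisson and normal data. The main idea is that the likelihood of a smooth shrunk towards the truth, summed over all binary data sets, equals the expected number of fixed points of a random map. A second fixed point can arise only from a cycle of observations that use one another, and these cycles are counted by a determinant. The bound therefore depends on the eigenvalues of the smoother, which hubs cannot push outside the unit disc.

Chapter 2 gives the set-up and reviews earlier work. Chapter 3 proves the bound for the deviance. Chapter 4 finds the threshold for the penalty, and shows that AIC works for the windows used by Tibshirani. Chapter 5 takes up locally linear fits. We do not treat the Cox model.

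## Chapter 2. Local Averages as Likelihood Fits

### 2.1. The Set-up.

The responses $Y_i$ are independent with means $\mu_i$. They are all binary with $0<\mu_i<1$, all Poisson with $\mu_i>0$, or all normal with variance one. Write $f(y;u)$ for the density with mean $u$. The covariates are fixed and enter only through a matrix of weights.

We call $P$ an *averaging smoother* if

$$0\le P_{ij}\le P_{ii},\qquad \sum_jP_{ij}=1. \tag{2.1}$$

Running means, nearest neighbor averages in any metric space, and kernel averages with a non-negative decreasing kernel are examples. The local log likelihood $\sum_jP_{ij}\log f(Y_j;u)$ is maximized at $\hat\mu_i=(PY)_i$. Put

$$\nu=\mathrm{trace}(P),\qquad \Lambda=\sum_i\log\frac{f(Y_i;\hat\mu_i)}{f(Y_i;\mu_i)}. \tag{2.2}$$

Then $2\Lambda$ is the deviance of the true means minus the deviance of the smooth. Fitted values on the boundary are allowed. Since $P_{ii}>0$, $\Lambda$ is always finite.

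The loss of the fit is $H=\sum_ih(\hat\mu_i,\mu_i)$, where

$$h(u,\mu)=\begin{cases}(\sqrt u-\sqrt\mu)^2+(\sqrt{1-u}-\sqrt{1-\mu})^2&\text{(binary)},\\ (\sqrt u-\sqrt\mu)^2&\text{(Poisson)},\\ (u-\mu)^2&\text{(normal)}.\end{cases} \tag{2.3}$$

We will need one fact about matrices. Let $Q$ be non-negative with row sums at most one, so that its eigenvalues $a_j$ satisfy $|a_j|\le1$. For $0\le\gamma<1$,

$$-\log\det(I-\gamma Q)=\sum_{r\ge1}\frac{\gamma^r}{r}\,\mathrm{trace}(Q^r). \tag{2.4}$$

By Schur's inequality,

$$\mathrm{trace}(Q^r)\le\sum_j|a_j|^2\le\sum_{i,j}Q_{ij}^2\qquad(r\ge2). \tag{2.5}$$

An averaging smoother has $\sum_{i,j} P_{ij}^2\le\nu$, and hence

$$1/\det(I-\gamma P)\le(1-\gamma)^{-\nu}. \tag{2.6}$$

### 2.2. A Review of Earlier Work.

Fan, Zhang and Zhang (2001) proved an asymptotic Wilks theorem for smoothers, with regular designs and shrinking bandwidths. Finite-sample bounds are known for global fits. Agrawal (2020) bounded the moment generating function of the multinomial likelihood ratio, and Guo and Richardson (2021) refined his bound. In our notation they treat identically distributed responses with $P_{ij}=1/n$. Chardon, Pathak and Zhivotovskiy (2026) study a single logistic regression with an arbitrary design. Wasserman, Ramdas and Balakrishnan (2020) allow any estimator, but split the sample.

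For span selection under squared error, Li (1987) and Arlot and Bach (2009) assume that the smoothers have bounded operator norm. Azadkia (2019) treats cross-validated nearest neighbors, with constants that depend on the dimension. For small collections of Gaussian projections, the minimal penalty is half of Akaike's (Birgé and Massart (2007)). The minimal penalty of Arlot and Bach takes the same value for equally weighted windows.

We borrow several ideas. Shrinking the fit towards the truth by the arithmetic–geometric mean inequality is Agrawal's first step. Determinants like ours occur in Good's (1960) multivariate Lagrange expansion, and Hutter (2007) uses a log determinant to measure the complexity of a least squares smoother. Our random maps resemble the triggering model of Kempe, Kleinberg and Tardos (2003). The role of strong components in such maps is familiar from Boolean networks (Jarrah, Laubenbacher and Veliz-Cuba (2010)). The passage from an exponential inequality to a risk bound follows Barron and Cover (1991).

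## Chapter 3. A Bound for the Deviance

### 3.1. The Inequality.

**Theorem 1.** *Let the responses be as in Section 2.1 and let $P$ be an averaging smoother.*

*(a) For $0\le\lambda<1$,*

$$Ee^{\lambda\Lambda}\le\frac1{\det(I-\lambda P)}\le(1-\lambda)^{-\nu}. \tag{3.1}$$

*(b) For $0<\lambda\le1/2$ and $0\le\rho\le\lambda/2$,*

$$E\exp\{\lambda\Lambda+\rho H/100\}\le\frac1{\det(I-(\lambda+\rho)P)}\le(1-\lambda-\rho)^{-\nu}. \tag{3.2}$$

The right side of (3.1) is the moment generating function of $\chi^2_{2\nu}/2$. Chernoff's bound therefore gives, for $t>0$,

$$\Pr\{2\Lambda\ge2\nu+2\sqrt{2\nu t}+2t\}\le e^{-t}. \tag{3.3}$$

Section 4.5 shows that the leading term $2\nu$ is best possible in each of the three families.

In view of (2.6), only the first inequality in each part needs proof.

### 3.2. The Normal Case.

Write $\epsilon=Y-\mu$ and $\Delta=\hat\mu-\mu=P\epsilon+(P\mu-\mu)$. Then $\Lambda=\epsilon^t\Delta-H/2$. With $\phi$ the standard normal density on $\mathbb R^n$,

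$$E\exp\{\lambda\Lambda+\lambda(1-\lambda)H/2\}=\int\phi(\epsilon-\lambda\Delta)\,d\epsilon=\frac1{\det(I-\lambda P)}.$$

Both parts follow, since (2.4) increases with $\gamma$.

### 3.3. Counting Fixed Points.

For binary data we need a substitute for this change of variables. An *or-rule* is a function on $\{0,1\}^n$ of the form

$$F(y)=\max\big(a,\ \max_{j\in T}y_j\big),\qquad a\in\{0,1\},\quad T\subset\{1,\dots,n\},$$

where an empty maximum is zero.

**Lemma 1.** *Let $Q$ be non-negative with row sums at most one, and let $0\le\gamma<1$. Let $F_1,\dots,F_n$ be independent random or-rules with $\Pr(j\in T_i)\le\gamma Q_{ij}$. Put $q_i(y)=\Pr(F_i(y)=1)$. Then*

$$\sum_{y\in\{0,1\}^n}\prod_if(y_i;q_i(y))\le\frac1{\det(I-\gamma Q)}. \tag{3.4}$$

*Proof.* By independence, the left side is the expected number of $y$ satisfying $F_i(y)=y_i$ for all $i$.

Draw an arc $i\to j$ whenever $j\in T_i$, counting loops as cycles. At a fixed point, $y_i\ge y_j$ along each arc, so $y$ is constant on each strongly connected component. Suppose that $N$ of the components contain a cycle. The other components are single vertices without loops, and their values are determined recursively by the values on these $N$. So there are at most $2^N$ fixed points.

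Now pick one cycle in each of the $N$ components. The subsets of these cycles give $2^N$ different collections of vertex-disjoint cycles, the empty one included. Hence the number of fixed points is at most the number of such collections in the graph.

In a given collection, each vertex is the tail of at most one arc. The collection is therefore present with probability at most $\prod_Cw(C)$, where $w(C)$ is the product of $\gamma Q_{ij}$ along the cycle $C$. The sum over all possible collections is at most

$$\prod_C(1+w(C))\le\exp\sum_Cw(C),$$

where $C$ now runs over all possible cycles. A cycle of length $r$ contributes $r\,w(C)$ to $\gamma^r\mathrm{trace}(Q^r)$, so (2.4) completes the proof. ∎

### 3.4. The Binary Case.

For later use we prove the determinant bounds, with $Q$ in place of $P$, for every fit of the form

$$u_i(y)=b_i+\sum_jQ_{ij}y_j,\qquad b_i\ge0,\quad Q_{ij}\ge0,\quad b_i+\sum_jQ_{ij}\le1. \tag{3.5}$$

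Exchanging the labels 0 and 1 preserves this form and the matrix $Q$. Note that

$$Ee^{\lambda\Lambda}=\sum_y\prod_iG_i(y),\qquad G_i(y)=f(y_i;\mu_i)^{1-\lambda}f(y_i;u_i(y))^\lambda. \tag{3.6}$$

We use two kinds of random or-rule at site $i$.

- The *copy rule* is the constant 1 with probability $b_i$, the coordinate $y_j$ with probability $Q_{ij}$, and otherwise the constant 0. It returns 1 with probability $u_i(y)$.
- The *pooled rule* has $a=1$ with probability $1-e^{-b_i/\mu_i}$, and has $j\in T$ with probability $1-e^{-Q_{ij}/\mu_i}$, all independently. It returns 1 with probability $1-e^{-u_i(y)/\mu_i}$.

*Part (a).* Use the copy rule with probability $\lambda$. Otherwise use a constant, equal to 1 with probability $\mu_i$. Then $q_i=(1-\lambda)\mu_i+\lambda u_i$, and $G_i\le f(y_i;q_i)$ by the arithmetic–geometric mean inequality. Apply Lemma 1 with $\gamma=\lambda$.

*Part (b).* We bend $q_i$ slightly downwards to make room for the loss. Consider a site with $\mu_i\le1/2$, and drop the subscript. Choose

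- the constant 1 with probability $\mu(1-\lambda-\rho+2\rho/e)$,
- the copy rule with probability $\lambda-\rho/e$,
- the pooled rule with probability $\rho\mu$,

and otherwise the constant 0. The three probabilities are non-negative. Their sum is $\mu(1-\lambda)+\lambda+(2\mu-1)\rho/e$, which is at most one. Also $\Pr(j\in T)\le(\lambda+\rho)Q_{ij}$. With $z=u/\mu-1$ and $\bar q=(1-\lambda)\mu+\lambda u$, we find

$$q=\bar q-\frac{\rho\mu}{e}\,(e^{-z}-1+z). \tag{3.7}$$

Put $g=(\sqrt u-\sqrt\mu)^2$. Then $g=\mu z^2/d$, where $d=(1+\sqrt{1+z})^2$. We claim that

$$g/2\le\mu(e^{-z}-1+z)\le4g. \tag{3.8}$$

For $-1\le z\le0$, this follows from $z^2/2\le e^{-z}-1+z\le z^2$ and $1\le d\le4$. For $z\ge0$, the bounds $(2-z)/(2+z)\le e^{-z}\le1/(1+z)$ place $e^{-z}-1+z$ between $z^2/(2+z)$ and $z^2/(1+z)$, while $2+z\le d\le4(1+z)$. This proves (3.8), and so

$$\rho g/6\le\bar q-q\le3\rho g/2.$$

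Next we use the refinement of Young's inequality due to Kittaneh and Manasrah (2010):

$$\bar q-\lambda g=(1-2\lambda)\mu+2\lambda\sqrt{\mu u}\ge\mu^{1-\lambda}u^\lambda.$$

Since $\lambda\ge2\rho$, we obtain

$$q\ge\mu^{1-\lambda}u^\lambda+\rho g/2,\qquad 1-q\ge(1-\mu)^{1-\lambda}(1-u)^\lambda+\rho g/6.$$

Because $G\le1$ and $\rho g\le1$, it follows in both cases that

$$f(y_i;q)\ge G\,(1+\rho g/6)\ge Ge^{\rho g/7}.$$

Finally, $\mu\le1/2$ gives

$$h(u,\mu)=g\left[1+\Big(\frac{\sqrt u+\sqrt\mu}{\sqrt{1-u}+\sqrt{1-\mu}}\Big)^2\right]\le g\,[1+(1+\sqrt2)^2]\le7g.$$

At sites with $\mu_i>1/2$, keep the rule from part (a). Let $H'$ be the part of $H$ coming from sites with $\mu_i\le1/2$. Lemma 1 gives

$$E\exp\{\lambda\Lambda+\rho H'/49\}\le1/\det(I-(\lambda+\rho)Q).$$

Exchanging labels gives the same bound with $H-H'$ in place of $H'$. The Cauchy–Schwarz inequality now yields (3.2).

### 3.5. The Poisson Case.

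For large $N$, replace site $i$ by $N$ binary sites of mean $\mu_i/N$. Let each copy of $i$ put weight $P_{ij}/N$ on each copy of $j$. This is an averaging smoother with the same non-zero eigenvalues as $P$.

If the group totals are $y$ and $u=Py$, the binary log likelihood ratio is

$$\sum_i\Big[y_i\log\frac{u_i}{\mu_i}+(N-y_i)\log\frac{N-u_i}{N-\mu_i}\Big].$$

As $N\to\infty$ this converges to the Poisson value of $\Lambda$, and the probability of $y$ converges to its Poisson value. The binary loss is at least the Poisson loss. Fatou's lemma, applied to the sum over $y$, completes the proof of Theorem 1. ∎

### 3.6. Some Remarks.

- Let a null model be any set of mean vectors containing $\mu$. The decrease in deviance from its maximum likelihood fit to the smooth is at most $2\Lambda$. So (3.3) gives a goodness of fit test of level at most $e^{-t}$ for any such model, however sparse the data. In regular problems this test is conservative.

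- Binomial responses are covered by treating each trial as a site, with (2.1) imposed on the weights of the trials.

- For responses with $r$ categories, part (a) holds with bound $\det(I-\lambda P)^{-(r-1)}$. With constants and copy rules only, a graph with $N$ cycles has exactly $r^N$ fixed points. Writing $r^N=(1+(r-1))^N$, we repeat the count in Lemma 1 with $(r-1)w(C)$ in place of $w(C)$. For $P_{ij}=1/n$ this recovers Agrawal's bound.

- Inequality (3.1) implies $E\Lambda\le\nu$, and this fails in some exponential families. Take $n=1$, let $Y$ be uniform on $\{0,\varepsilon,1-\varepsilon,1\}$, and use the family that this law generates. Then $\nu=1$, but $E\Lambda\to\frac32\log2>1$ as $\varepsilon\to0$.

## Chapter 4. Choosing the Span

### 4.1. The Threshold.

Given smoothers $P_1,\dots,P_M$ and a constant $c>0$, let $\hat\ell$ minimize

$$\text{deviance of the }\ell\text{th fit}+c\,\nu_\ell. \tag{4.1}$$

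Equivalently, $\hat\ell$ maximizes $\Lambda_\ell-c\nu_\ell/2$. The criterion of Akaike (1973) has $c=2$.

Let $K(\mu,\mu')$ be the Kullback–Leibler divergence of the law of $Y$ with means $\mu$ from the law with means $\mu'$. We call $c$ *safe* for a class of smoothers if there is a constant $C$ such that

$$EH_{\hat\ell}\le C\Big\{\min_\ell\big[K(\mu,P_\ell\mu)+\nu_\ell\big]+\log M\Big\} \tag{4.2}$$

for all $n$, all $\mu$ and all finite lists of smoothers from the class. The quantity in square brackets is the usual sum of a bias term and a number of parameters.

**Theorem 2.** *For the class of all averaging smoothers:*

*(a) with binary or Poisson responses, $c$ is safe if and only if $c>2$;*

*(b) with unit-variance normal responses, $c$ is safe if and only if $c\ge2$.*

So for discrete data AIC lies exactly on the boundary, and on the wrong side of it. The next result shows that this failure cannot occur for the windows that Tibshirani used.

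Call a smoother *balanced* if its $i$th row puts equal weights on a window $N_i$ containing $i$, if $j\in N_i$ implies $i\in N_j$, and if no window is more than twice the size of another. Running means over the symmetric nearest neighborhoods $\{j:|j-i|\le m\}$ are balanced.

**Theorem 3.** *With binary or Poisson responses, $c=2$ is safe for the class of balanced smoothers.*

For normal data we can say more, and the weights need not be positive.

**Theorem 4.** *Let the responses be normal with variance one, and let $0<\delta<1$. Let $P_1,\dots,P_M$ be any fixed real matrices whose eigenvalues have real parts at least $-2/\delta$. Then AIC satisfies*

$$(1-\delta)\,EH_{\hat\ell}\le\min_\ell EH_\ell+\frac{8\log M}{\delta}. \tag{4.3}$$

All three proofs use the following observation. Suppose that $a,b>0$ and that every smoother on the list satisfies

$$E\exp\{a(\Lambda-c\nu/2)+bH\}\le1. \tag{4.4}$$

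By Jensen's inequality, the largest of the $M$ exponents has expectation at most $\log M$. The definition of $\hat\ell$ then gives, for every $\ell$,

$$b\,EH_{\hat\ell}\le a\,(c\nu_\ell/2-E\Lambda_\ell)+\log M. \tag{4.5}$$

### 4.2. The Normal Case.

We prove Theorem 4. Put $W=\Lambda+(1-\delta)H/2=\epsilon^t\Delta-\delta H/2$. Then

$$\tfrac\delta4W-\tfrac12|\epsilon|^2=-\tfrac38|\epsilon|^2-\tfrac18|\epsilon-\delta\Delta|^2.$$

The right side is a non-positive quadratic in $\epsilon$. Its Hessian is $-(\frac34I+\frac14B^tB)$, where $B=I-\delta P$. Integrating,

$$Ee^{\delta W/4}\le\det\big(\tfrac34I+\tfrac14B^tB\big)^{-1/2}.$$

Let $a_j$ be the eigenvalues of $P$. An inequality of Weyl (1949) gives

$$\det\big(\tfrac34I+\tfrac14B^tB\big)\ge\prod_j\big(\tfrac34+\tfrac14|1-\delta a_j|^2\big).$$

To check this directly, put $B$ in Schur triangular form, expand the determinant in squared moduli of minors of $B$, and keep only the principal minors.

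Let $x_j=\delta\,\mathrm{Re}\,a_j$, so that $x_j\ge-2$. The $j$th factor is at least $1-x_j/2+x_j^2/4\ge e^{-x_j/2}$. Since $\sum x_j=\delta\nu$, we obtain $Ee^{\delta(W-\nu)/4}\le1$.

This is (4.4) with $c=2$, $a=\delta/4$ and $b=\delta(1-\delta)/8$. As $\nu-E\Lambda=EH/2$, (4.5) gives (4.3). ∎

An averaging smoother has $|a_j|\le1$ and $EH\le2K(\mu,P\mu)+\nu$. So $c=2$ is safe for normal responses.

### 4.3. Penalties Above Two.

Let $c>2$. Take $\rho=\lambda^2$, with $\lambda\le 1/2$ so small that $-\log(1-\lambda-\rho)\le c\lambda/2$. Then (3.2) gives (4.4). Safety follows from (4.5) and the next lemma.

**Lemma 2.** *In each of the three families, an averaging smoother satisfies $-E\Lambda\le2K(\mu,P\mu)+10\nu$.*

*Proof.* In the normal case, $-E\Lambda=K+\frac12\sum P_{ij}^2-\nu\le K$. For the other cases fix $i$, and write $\bar\mu=(P\mu)_i$ and $w=P_{ii}$.

In the Poisson case, the $i$th term of $-E\Lambda-K$ is

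$$e_i=E\big[Y_i\log(\bar\mu/\hat\mu_i)\big].$$

We use the identity $E[Y_j\psi(Y_j)]=\mu_jE\psi(Y_j+1)$. Summing over $j$ with $P_{ij}>0$,

$$1\ge\Pr(\hat\mu_i>0)=\sum_jP_{ij}\mu_j\,E\frac1{\hat\mu_i+P_{ij}}\ge E\frac{\bar\mu}{\hat\mu_i+w}.$$

Hence $e_i=\mu_iE\log\{\bar\mu/(\hat\mu_i+w)\}\le0$ by Jensen's inequality.

In the binary case, the $i$th term of $-E\Lambda-K$ is $e_i$ plus its counterpart with labels exchanged. The $i$th term of $K$ is likewise the sum of

$$\kappa_i=\mu_i\log(\mu_i/\bar\mu)-\mu_i+\bar\mu\ge0$$

and its counterpart. So it suffices to show that $e_i\le\kappa_i+10w\mu_i$.

Let $V=\sum_{j\ne i}P_{ij}Y_j$. Setting one $Y_j$ to 1 raises $V$ by at most $w$, so the argument above gives $EV\cdot E[1/(V+w)]\le1$. Since $\bar\mu=EV+w\mu_i$,

$$e_i=\mu_iE\log\frac{\bar\mu}{V+w}\le\mu_i\log\big(1+\min(1,\,w\mu_i/EV)\big).$$

If $EV\ge\mu_i/10$ or $w\ge1/10$, this is at most $10w\mu_i$. Otherwise $\bar\mu<\mu_i/5$, and then $\kappa_i\ge\mu_i(\log5-4/5)>\mu_i\log2\ge e_i$. ∎

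### 4.4. Balanced Windows.

We prove Theorem 3. The main step is to find absolute constants $\lambda,\eta>0$ such that every balanced smoother satisfies

$$E\exp\{\lambda(\Lambda-\nu)/2\}\le e^{-\eta\nu}. \tag{4.6}$$

The splitting of sites in Section 3.5 preserves both balance and $\nu$. By Fatou's lemma, it is therefore enough to prove (4.6) for binary responses.

*Removing the diagonal.* Let $k_i=|N_i|$, $k=\max k_i$ and $S_i=\sum_{j\in N_i,\,j\ne i}Y_j$. Define

$$\tilde\mu_i=\frac{1+S_i}{k_i+1},$$

and let $\tilde\Lambda$ and $\tilde H$ be the log likelihood ratio and loss of this fit. For either value of $Y_i$,

$$f(Y_i;\hat\mu_i)=(1+1/k_i)\,f(Y_i;\tilde\mu_i).$$

Put $Z_i=h(\tilde\mu_i,\mu_i)/200+1/(4k_i^2)$ and $Z=\sum Z_i$. Since $\log(1+x)\le x-x^2/4$ on $[0,1]$,

$$\Lambda-\nu+Z\le\tilde\Lambda+\tilde H/200.$$

The fit $\tilde\mu$ has the form (3.5), with $\mathrm{trace}(Q)=0$ and $\sum Q_{ij}^2\le\nu$. Apply Section 3.4 with $\rho=\lambda/2$, and then (2.4) and (2.5). For $\lambda\le1/3$ this gives

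$$E\exp\{\lambda(\Lambda-\nu+Z)\}\le\exp(9\lambda^2\nu/4). \tag{4.7}$$

*A lower bound for $Z$.* Let $v_i=\min(\mu_i,1-\mu_i)$. Call $i$ *good* if at least $k_i/4$ members $j$ of $N_i$ have $v_j\ge v_i$. By symmetry, at least $\frac12\sum k_i$ pairs $(i,j)$ have $j\in N_i$ and $v_j\ge v_i$. Good sites therefore account for at least $\frac14\sum k_i\ge nk/8$ of these pairs. So there are at least $n/8$ good sites.

We claim that for each good site, with an absolute constant $c_1>0$,

$$\Pr(kZ_i\ge c_1)\ge c_1. \tag{4.8}$$

If $k\le16$, then $kZ_i\ge1/64$ always. Suppose that $k>16$, so that $k_i>8$. Exchanging labels if necessary, assume $\mu_i=v_i$. With $s=(k_i+1)v_i$,

$$kZ_i\ge(\sqrt{1+S_i}-\sqrt s)^2/400.$$

This settles the case $s\le1/4$.

Now let $s>1/4$. At least $k_i/8$ terms of $S_i$ have variance at least $v_i/2$. Thus $\sigma^2=\mathrm{Var}\,S_i\ge s/32>1/128$. The variable $X=1+S_i-s$ satisfies

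$$EX^4\le8\{(EX)^4+\sigma^2+3\sigma^4\},$$

which is at most an absolute constant times $(EX^2)^2$. By the Paley–Zygmund inequality, the event $|X|\ge\sigma/2\ge\sqrt s/12$ has probability bounded away from zero.

On this event $|\sqrt{1+S_i}-\sqrt s|\ge1/36$. Indeed, the difference is at least $\sqrt s$ if $1+S_i\ge4s$, and at least $|X|/(3\sqrt s)$ otherwise. This proves (4.8).

Finner's (1992) inequality states that $E\prod g_i\le\prod(Eg_i^k)^{1/k}$, when the $g_i$ are non-negative functions of independent variables and each variable enters at most $k$ of them. Apply it to $g_i=e^{-Z_i}$. By (4.8) and $\nu\le2n/k$, there is an absolute $c_2>0$ with

$$Ee^{-Z}\le e^{-c_2\nu}.$$

*Conclusion.* Jensen's inequality gives $Ee^{-\lambda Z}\le e^{-c_2\lambda\nu}$. By Cauchy–Schwarz and (4.7), the left side of (4.6) is at most $\exp\{(9\lambda^2/8-c_2\lambda/2)\nu\}$. A small enough $\lambda$ gives (4.6).

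On the other hand, (3.2) with parameters $1/2$ and $1/4$ gives

$$E\exp\{(\Lambda-\nu)/2+H/400\}\le(4e^{-1/2})^\nu\le e^\nu.$$

Combine this with (4.6) by Hölder's inequality, with weights $\eta/(1+\eta)$ and $1/(1+\eta)$ respectively. The result is (4.4) with $c=2$ and absolute constants $a,b>0$. Theorem 3 follows from (4.5) and Lemma 2. ∎

### 4.5. An Example with Hubs.

It remains to prove the negative parts of Theorem 2. Place $k$ covariate vectors at the origin and the other $n-k$ at orthonormal vectors. With ties broken by index, the $k$ nearest neighbor windows are

$$N_i=\{1,\dots,k\}\quad(i\le k),\qquad N_i=\{1,\dots,k-1,i\}\quad(i>k).$$

Let $P_1$ average over these windows, so that $\nu_1=n/k$. Let $P_2$ be the overall mean, so that $\nu_2=1$. We take all the $\mu_i$ equal. The right side of (4.2) is then bounded, and in each case below $2\Lambda_2$ tends in law to $\chi^2_1$.

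*Binary or Poisson responses, $c\le2$.* Let $\mu_i=1/k$ and $n=\lfloor k^{3/2}\rfloor$, and let $k\to\infty$. The total $T=\sum Y_i$ has mean $n/k$, so $T/k\to0$ in probability.

With probability tending to $1/e$, the first $k$ responses vanish. In that event $P_1$ fits $Y_i/k$ at every site, and direct substitution gives

$$\Lambda_1\ge(n-T)/k,\qquad H_1\ge(n-T)/k.$$

Hence

$$(2\Lambda_1-c\nu_1)-(2\Lambda_2-c\nu_2)\ge(2-c)(\nu_1-1)+2-2T/k-2\Lambda_2.$$

Since $1/e-\Pr(\chi^2_1\ge2)>1/5$, the criterion selects $P_1$ often enough that $EH_{\hat\ell}\ge n^{1/3}/5$ for large $k$. So (4.2) fails.

*Normal responses, $c<2$.* Let $\mu=0$, fix an integer $k>2/(2-c)$, and let $n\to\infty$. With $S=Y_1+\dots+Y_{k-1}$, the strong law gives

$$\Lambda_1/\nu_1\to1-\frac{1+S^2}{2k},\qquad H_1/n\to\frac{1+S^2}{k^2}.$$

On the event $|S|\le1$ the first limit exceeds $c/2$. On that event $P_1$ is selected with probability tending to one, so $EH_{\hat\ell}$ grows linearly in $n$. This completes the proof of Theorem 2. ∎

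These examples also show that Theorem 1 is sharp. For any $\varepsilon>0$ and in each family, they give smoothers with $\nu\to\infty$ for which $\Pr\{\Lambda\ge(1-\varepsilon)\nu\}$ stays bounded away from zero. So $2\nu$ in (3.3) cannot be replaced by a smaller multiple of $\nu$.

## Chapter 5. Application to Running Lines

Let $x_1<\dots<x_n$ be arbitrary real numbers and let $N_i=\{j:|j-i|\le m\}$, with $m\ge1$ and span $k=2m+1$. We now fit a line in each window, so the effective weights can be negative.

Divide the indices into $J=\lceil n/(m+1)\rceil$ consecutive blocks of length $m+1$, the last possibly shorter. If $i$ lies in block $B$, then $N_i$ contains $B$ and meets only $B$ and the adjacent blocks.

### 5.1. Least Squares Lines.

Row $i$ of the running lines matrix $P$ is a row of an orthogonal projection, so its squared length is $P_{ii}$. A leverage cannot increase when points are added, so $P_{ii}$ is at most the leverage of $i$ within its block. The rows belonging to one block therefore have total squared length at most 2. These rows involve at most three blocks of columns, whence $\|P\|^2\le6$.

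Theorem 4 thus applies with any $\delta\le0.8$. For normal responses, AIC chooses among running lines smoothers with the guarantee (4.3), for every such design and every mean vector.

### 5.2. Logistic Lines.

Let the responses be binary. Let $\hat\mu_i$ be the fitted probability at $x_i$ from the linear logistic maximum likelihood fit in $N_i$. The maximum fails to exist exactly when the responses in the window are monotone in $x$. In that case we take the limiting fit, which reproduces them. Define $\Lambda$ and $H$ by (2.2) and (2.3).

**Theorem 5.** *For independent binary responses with any means in $(0,1)$, and any distinct covariate values, the running logistic lines fit satisfies*

$$E\exp\{\Lambda/4+H/8\}\le(ek^3)^{J/2}. \tag{5.1}$$

*In particular, $\Pr\{2\Lambda+H\ge4J(1+3\log k)+8t\}\le e^{-t}$.*

The least squares matrix has $\mathrm{trace}(P)\ge\max(1,n/k)$, so $J\le3\,\mathrm{trace}(P)$. The trace therefore controls the decrease in deviance up to a factor of order $\log k$.

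*Proof.* Fix a block $B$ and condition on the responses outside it. Put $T_0=\sum_By_j$ and $T_1=\sum_Bx_jy_j$. Let $i\in B$, and let $\pi,\pi'$ be the fitted vectors in $N_i$ for two configurations of $B$ with the same $T_0$ and with $T_1'\ge T_1$.

Two logistic curves cross at most once. The same holds for their limits, so $\pi'-\pi$ has at most one change of sign. By the score equations its entries sum to zero, and so its upper partial sums all have one sign. The score equations also give

$$\sum_jx_j(\pi_j'-\pi_j)=T_1'-T_1\ge0.$$

Summation by parts now shows that the upper partial sums are non-negative.

Thus, for fixed $T_0$, the sums $U_i=\sum_{j\ge i}\pi_j$ and $V_i=\sum_{j>i}\pi_j$ over the window $N_i$ are non-decreasing functions of $T_1$. Moreover $\hat\mu_i=U_i-V_i$.

Let $\Psi=\sum_{i\in B}(U_i+V_i)$, which lies in $[0,k(m+1)]$. Classify the configurations of $B$ by $(T_0,\lfloor\Psi\rfloor)$. There are at most $k^3$ classes. Within a class, let $o_i$ be the difference between the largest and smallest values of $\hat\mu_i$. By monotonicity, $\sum_Bo_i\le1$.

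We finish with a bracketing argument, as in Wong and Shen (1995). Fix a class, let $\bar f_i(y)$ be the maximum of $f(y;\hat\mu_i)$ over it, and put

$$\bar h_i=\sum_{y=0,1}\Big(\sqrt{\bar f_i(y)}-\sqrt{f(y;\mu_i)}\Big)^2.$$

Note that $\bar f_i(0)+\bar f_i(1)=1+o_i$. Write $\Lambda_B$ and $H_B$ for the sums over $B$. Then

$$E\big[e^{\Lambda_B/2};\text{class}\big]\le\prod_{i\in B}\Big(1+\frac{o_i-\bar h_i}2\Big)\le\exp\Big(\frac12-\frac12\sum_B\bar h_i\Big).$$

On the class, the triangle inequality and $(\sqrt a-\sqrt b)^2\le|a-b|$ give $H_B\le2\sum_B\bar h_i+2$. Summing over classes, the conditional expectation of $\exp\{\Lambda_B/2+H_B/4\}$ is at most $ek^3$.

Given the even-numbered blocks, these variables are independent over the odd-numbered blocks, and vice versa. Applying Cauchy–Schwarz to the two products gives (5.1). The tail bound is Markov's inequality. ∎

## Chapter 6. Closing Remarks

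For averaging smoothers of binary, Poisson or normal data, the trace controls the decrease in deviance in every finite sample, at a price of exactly a factor of two. Akaike's constant is usually derived as a correction for bias. Here it appears for a second reason, as the threshold for penalties that are safe for all designs.

Several things are left undone. For discrete data the constants in (4.2) are far from sharp, and we do not claim a leading constant of one. The weights may not depend on the responses. We do not know how far the logarithm in Theorem 5 can be reduced, although the work of Chardon, Pathak and Zhivotovskiy on global logistic fits suggests that some dependence on the span may remain. Finally, it would be interesting to find determinant bounds for gamma responses and for the partial likelihood.
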